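\documentclass{amsart}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lres}{\backslash}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\title[Optimal size of the max-plus finite element game]{The max-plus finite element method: optimal size of the discrete game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Max-plus algebra, finite element method, stiffness matrix, zero-sum game, locally decodable code, metric entropy.}
\subjclass[2020]{Primary 49L20; Secondary 65M60, 15A80, 68Q17}

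\begin{document}
\begin{abstract}
One time step of the max-plus finite element method with $p$ elements is the dynamic programming operator of a two-player game with of order $p^2$ moves. We determine, up to a factor $p^{o(1)}$, how many moves a deterministic acyclic game needs in the worst case to reproduce this operator within $\eps$. We take quadratic elements and steep Lipschitz test functions on regular grids of step $\Delta x$ in dimension $n$, affine dynamics, unconstrained controls, and a Lagrangian of class $C^k$, $k\geq2$, strongly concave in the control. For a small time step $\delta$ and $\Delta x^2\leq\eps\leq1$, the answer is $p+(\delta/\eps)^{2n/k}$. In particular, for fixed $\delta$ and $\eps=\Delta x^2$, the game is essentially incompressible when $k=2$, and almost linear size is always possible if and only if $k\geq4$. The construction stores the stiffness matrix in a locally decodable code, which the two players read by moving forward and backward along the characteristics.
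\end{abstract}
\maketitle

\section{Introduction}
Let $v^t(x)$ be the value of the finite horizon problem
\[
\sup\Big\{\int_0^t\ell(x(s),u(s))\,ds+\phi(x(t))\ \Big|\ \dot x=f(x,u),\ x(0)=x\Big\},
\]
in which the state belongs to $X\subset\R^n$ and the control to $U\subset\R^m$. The Lax-Oleinik semigroup $S^t:\phi\mapsto v^t$ commutes with suprema and with the addition of constants. In~\cite{FM}, Fleming and McEneaney used this max-plus linearity to propagate approximations of the form $\max_{1\leq i\leq p}(\lambda^t_i+w_i)$.

In~\cite{AGL05,AGL08}, Akian, Gaubert and Lakhoua study a Petrov-Galerkin version of this idea, the max-plus finite element method. With a time step $\delta$, it reads
\begin{equation}\label{e-psi}
\lambda^{t+\delta}=\Psi(\lambda^t),\qquad
\Psi(\lambda)_i=\min_j\Big(-A_{ji}+\max_{i'}(B_{ji'}+\lambda_{i'})\Big),
\end{equation}
where $A$ and $B$ are the max-plus mass and stiffness matrices. Thus $\Psi$ is the operator of a finite zero-sum game. Theorem~9 of~\cite{AGL05} gives an error of order $\delta+\Delta x/\delta$ on a grid of step $\Delta x$. Proposition~4 of the same paper shows that, for small $\delta$, each entry of $B$ is the value of a concave program when $f$ is affine and $\ell$ is $C^2$, with suitable bounds, and strongly concave in $u$. Unlike their classical counterparts, however, $A$ and $B$ are full, and the game has of order $p^2$ moves. We ask how far this number can be lowered, if auxiliary positions and several rounds of play are allowed.

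Earlier work on the complexity of these methods mostly concerns the number of elements. Gaubert, McEneaney and Qu~\cite{GMQ} showed that $p$ quadratic elements cannot in general give an error smaller than $p^{-2/n}$, that is, $\Delta x^2$. Akian, Gaubert and Liu~\cite{AGLiu} reduce $p$ by refining the grid only near the optimal trajectories. A product by a quadratic mass matrix is a discrete Legendre transform, which takes linear time by an algorithm whose course depends on the data~\cite{Lucet}. Fixed sparse representations are known for other matrices. Chang, Gawrychowski, Mozes and Weimann~\cite{CGMW} realize unit-Monge matrices as distances in graphs of almost linear size, and in ordinary algebra there is the butterfly algorithm for smooth oscillatory kernels~\cite{CDY}. We know of no published upper or lower bound of this kind for the stiffness matrix of a general Lagrangian.

We work with regular grids, quadratic elements, steep Lipschitz test functions, affine dynamics and unconstrained controls. The Lagrangian is strongly concave in $u$ and satisfies $C^k$ bounds, for a real number $k\geq2$. For small $\delta$, $\Delta x^2\leq\eps\leq1$, and any fixed $\gamma>0$, we construct a game with
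\[
O\Big(p^{\gamma}\big(p+(\delta/\eps)^{2n/k}\big)\Big)
\]
moves whose operator is uniformly within $\eps$ of $\Psi$ (Theorem~\ref{th-upper}). We also show that, for some Lagrangians in this class, every such game has at least a constant times $p+(\delta/\eps)^{2n/k}/\log p$ moves (Theorem~\ref{th-lower}). So the size of the grid and the number of parameters of the Lagrangian contribute additively. For fixed $\delta$, at the accuracy $\eps=\Delta x^2$ of the elements, the worst case size is
\[
p^{\max(1,4/k)+o(1)} .
\]
If one only wants to preserve the error estimate of~\cite{AGL05}, then $p^{1+o(1)}$ moves per time step suffice already for $k=2$ (Corollary~\ref{cor-error}).

The main difficulty is the following. Locally, the stiffness kernel is described by a few coefficients, which depend on a cell of initial states and a cell of final states. Supplying these coefficients to each grid point separately costs $p$ times the number of final cells, which is too much. Instead, we spread an encoding of the table of coefficients over the grid, in such a way that every point can recover the entry it needs from a few nearby points.

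Several ingredients come from other subjects. Decoding a polynomial along a line goes back to Beaver and Feigenbaum~\cite{BF}. Its use to serve many requests from one table is the idea of batch codes~\cite{IKOS}. Shifting a register of arbitrary content, reading it, and shifting it back is the device of catalytic computation, as in Cook and Mertz~\cite{CM}. Lemma~\ref{l-jet} is a variational form of the kick factorization of symplectic jets~\cite{Irwin}, and the folding in Lemma~\ref{l-quad} is akin to the reflections of~\cite{BN}. As in~\cite{BS}, monotonicity lets us test a scheme on smooth functions only. The lower bound is an entropy argument in the manner of~\cite{KT}.

Section~\ref{s-prelim} collects the tools, and Section~\ref{s-method} describes the operator $\Psi$ and the assumptions. Section~\ref{s-fact} deals with operators close to the identity. The small game is built in Section~\ref{s-upper}, and the lower bound is proved in Section~\ref{s-lower}.

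\section{Preliminaries on games and quadratic kernels}\label{s-prelim}
\subsection{Games}
By a \emph{game} we mean a finite acyclic directed graph with a real weight on each arc. The vertices are called \emph{positions} and the arcs \emph{moves}. The \emph{size} of the game is its number of moves. The positions from which there is no move are \emph{terminal}, and they index the coordinates of a real vector $\lambda$. Every other position belongs to one of two players, Max and Min.

The value of the terminal position $i$ is $\lambda_i$. The value of any other position is the maximum or the minimum, according to its owner, of the weight of a move plus the value of the position reached. The \emph{operator} $G$ of the game maps $\lambda$ to the values of a prescribed list of distinct nonterminal positions, called \emph{initial}.

Such an operator preserves the order and commutes with the addition of constants, so it is nonexpansive in the sup-norm. Sizes add up under composition. We shall use these facts without further mention.

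\subsection{Quadratic kernels}
We write $|\cdot|$ for the Euclidean norm. A kernel $K$ on $\R^n\times\R^n$ and its residuation act on functions by
\[
Kv(x)=\sup_y\big(K(x,y)+v(y)\big),\qquad (K\lres v)(y)=\inf_x\big(v(x)-K(x,y)\big),
\]
so that $Kg\leq v$ if and only if $g\leq K\lres v$. We put $D_t(x,y)=-|x-y|^2/(2t)$ and $D=D_1$. Then $D_sD_t=D_{s+t}$.

\begin{lem}\label{l-quad}
Let $\gamma>0$ and $t_1,\dots,t_n>0$. Let each of $Y,Y'$ be a nonempty subset of a product of $n$ arithmetic progressions with at most $\nu$ terms. Then
\[
\lambda\mapsto\Big(\max_{y\in Y}\Big\{\lambda_y-\sum_i\frac{(x_i-y_i)^2}{2t_i}\Big\}\Big)_{x\in Y'}
\]
is the operator of a game of size at most $C(n,\gamma)\nu^{n+\gamma}$. The same holds with a minimum and a plus sign.
\end{lem}
\begin{proof}
Let $s(\nu)$ be the least size of a game, played by Max alone, which performs the max-plus product by $((a-b)^2)_{0\leq a,b<\nu}$. Let $\pi$ be the $2\nu$-periodic function on $\Z$ whose values from $0$ on are $0,1,\dots,\nu-1,\nu-1,\dots,1,0$. It is $1$-Lipschitz, and it is isometric on each block $\{j\nu,\dots,j\nu+\nu-1\}$. Hence, for integers $0\leq a,b<r\nu$,
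\[
(a-b)^2=\max_{j\in\Z,\ |j|<r}\Big\{\big(\pi(a)-\pi(b+j\nu)\big)^2+2j\nu(a-b)-j^2\nu^2\Big\}.
\]
Indeed, no term exceeds the left side, and equality holds when $a$ and $b+j\nu$ lie in the same block. Each term needs one copy of the game of order $\nu$, one move from each $a$, and one move to each $b$. So $s(r\nu)\leq2r\,s(\nu)+4r^2\nu$. Since $s(r)\leq r^2$, we get $s(r^j)\leq C_jr^{j+1}$ for every $j$, and therefore $s(\nu)=O(\nu^{1+\gamma})$.

In dimension one, the matrix of the lemma is a submatrix of a positive multiple of $((a-b)^2)$, after reversing the columns and adding a function of the row and a function of the column. In dimension $n$, we maximize over one coordinate at a time. We then delete the terminal positions outside $Y$, and all positions from which $Y$ cannot be reached. The last assertion follows by changing signs.
\end{proof}

\subsection{Stationary values}
When $k$ is not an integer, $C^k$ denotes the H\"older class. The norm $\|\cdot\|_{C^k}$ is taken over the whole space and includes the lower order terms.

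\begin{lem}\label{l-stat}
Let $k\geq2$. Let $Q(\zeta,\xi)$ be a quadratic form, nondegenerate in $\xi$, which vanishes at its stationary point $\xi=\bar\xi(\zeta)$ for all $\zeta$. If $\|E\|_{C^2}$ is small enough, depending on $Q$, then $(Q+E)(\zeta,\cdot)$ has a unique stationary point. The stationary value $F_E(\zeta)$ satisfies, for any two such functions $E,E'$,
\[
\|F_E\|_{C^k}\leq C\|E\|_{C^k},\qquad \|F_E-F_{E'}\|_\infty\leq\|E-E'\|_\infty ,
\]
where $C$ depends only on $Q$, $k$ and an upper bound for $\|E\|_{C^k}$. Moreover, $F_E(\zeta)=0$ if $E$ vanishes near $(\zeta,\bar\xi(\zeta))$.
\end{lem}
\begin{proof}
After a linear change of variables, $\bar\xi=0$ and $Q=\frac12\xi\cdot Q_0\xi$, with $Q_0$ invertible. The stationarity condition $\xi=-Q_0^{-1}E_\xi(\zeta,\xi)$ is a fixed point equation for a contraction. By the implicit function theorem, its solution $\xi(\zeta)$ is bounded in $C^{k-1}$. The identity $\nabla F_E(\zeta)=E_\zeta(\zeta,\xi(\zeta))$ then gives $\|\nabla F_E\|_{C^{k-1}}\leq C\|E\|_{C^k}$. The derivative of $t\mapsto F_{E+t(E'-E)}(\zeta)$ is a value of $E'-E$. This gives the second inequality, and with $E'=0$ it completes the first. The last assertion follows from uniqueness.
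\end{proof}

\section{The game of the max-plus finite element method}\label{s-method}
We use the discretization of~\cite[Sections~4 and~5]{AGL05}. Let $X$ and $\hat X$ be compact convex sets, with $0\in\operatorname{int}X$ and $X\subset\operatorname{int}\hat X$. For $0<\Delta x\leq1$, let
\[
\cT=X\cap\Delta x\,\Z^n,\qquad\hat\cT=\hat X\cap\Delta x\,\Z^n,\qquad p=\#\hat\cT\asymp\Delta x^{-n}.
\]
The finite elements are $w_y=D_c(\cdot,y)$ for $y\in\hat\cT$, where $c>0$ is fixed. The test functions are $z_x=-A_0\|\cdot-x\|_1$ for $x\in\cT$. For $0<\delta\leq1$, the quantity $S^\delta w_y(x)$ is replaced, as in~\cite{AGL05}, by
\[
b(x,y)=\sup_{u\in U}\big\{\delta\ell(x,u)+w_y(x+\delta f(x,u))\big\}.
\]
The mass and stiffness matrices are $A_{xy}=\sup_X(z_x+w_y)$ and $B_{xy}=\sup_X(z_x+b(\cdot,y))$. We fix $k\geq2$ and $\alpha,M>0$, and we assume the following.
\begin{itemize}
\item[(A1)] $U=\R^m$ and $f$ is affine.
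\item[(A2)] $\ell$ is of class $C^k$ on $\R^n\times\R^m$, with $\ell_{uu}\leq-\alpha I_m$ and
\[
|\ell(0)|+|\nabla\ell(0)|+\|\nabla^2\ell\|_{C^{k-2}}\leq M .
\]
\item[(A3)] $A_0$ is at least the Lipschitz constant on $X$, for $\|\cdot\|_1$, of $w_y$ and $b(\cdot,y)$, for all $y\in\hat X$.
\end{itemize}
We refer to $X,\hat X,c,f,k,\alpha,M$ as the \emph{data}. Expanding the square, we find
\[
b(x,y)=D_c(x,y)+\delta\max_u\Big\{\ell(x,u)+\frac{f(x,u)\cdot(y-x)}{c}-\frac{\delta|f(x,u)|^2}{2c}\Big\}.
\]
The expression in braces is strongly concave in $u$. On bounded sets of $(x,y)$, its maximizer is therefore bounded in $C^{k-1}$, and by the envelope formula its maximum is bounded in $C^k$. Multiplying by a cutoff function, we obtain
\begin{equation}\label{e-kernel}
b=D_c+E\ \text{ on }X\times\hat X,\qquad\|E\|_{C^k}\leq C\delta,
\end{equation}
where $C$ and a compact set containing $\supp E$ depend only on the data.

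In particular, $U$ may be replaced by a large ball without changing $B$. Also, (A3) holds as soon as $A_0$ exceeds a constant depending on the data, a choice which is allowed in~\cite[Theorem~9]{AGL05}. Under (A3), testing against $z_x$ amounts to evaluating at $x$, and~\eqref{e-psi} becomes
\begin{equation}\label{e-game}
\Psi(\lambda)_{y'}=\min_{x\in\cT}\Big\{\frac{|x-y'|^2}{2c}+(B\lambda)_x\Big\},\qquad
(B\lambda)_x=\max_{y\in\hat\cT}\big(b(x,y)+\lambda_y\big).
\end{equation}

\section{Factorization of operators close to the identity}\label{s-fact}
For a bounded function $R$ on $\R^n\times\R^n$, we define
\[
\Phi_Rv=(D+R)(D\lres v).
\]
This is a step backward with the kernel $D$, played by Min, followed by a step forward with the kernel $D+R$, played by Max. For a differentiable function $v$ on $\R^n$, we put
\[
[v]=\max\big(|\nabla v(0)|,\operatorname{Lip}(\nabla v)\big),\qquad y_v(x)=x+\nabla v(x).
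\]

\begin{lem}\label{l-char}
Let $[v]\leq1/4$ and $\|R\|_{C^2}\leq1/10$. For each $x$, there is a unique pair $(x_0,y)$ such that
\begin{equation}\label{e-char}
y=y_v(x_0),\qquad x_0=x+R_y(x,y).
\end{equation}
The supremum defining $\Phi_Rv(x)$ is attained at this $y$, and
\begin{gather}
\Phi_Rv(x)=v(x_0)+\tfrac12|y-x_0|^2-\tfrac12|y-x|^2+R(x,y),\label{e-value}\\
y_{\Phi_Rv}(x)=y+R_x(x,y).\label{e-grad}
\end{gather}
Moreover, with an absolute constant $C$,
\begin{equation}\label{e-bounds}
[\Phi_Rv]\leq[v]+C\|R\|_{C^2},\quad\|\Phi_Rv-v\|_\infty\leq\|R\|_\infty,\quad|y-y_v(x)|^2\leq6\|R\|_\infty .
\end{equation}
If $R$ is constant near $(x,y_v(x))$, then $\Phi_Rv(x)=v(x)+R(x,y_v(x))$.
\end{lem}
\begin{proof}
Let $g=D\lres v$. The infimum defining $g(y)$ is attained at the unique $x_0$ such that $y_v(x_0)=y$, and $\nabla g(y)=y-x_0=\nabla v(x_0)$. So $\nabla g$ is $1/3$-Lipschitz, and $g+(D+R)(x,\cdot)$ is strongly concave. Its stationarity condition is~\eqref{e-char}. This gives~\eqref{e-value}, and the envelope formula gives~\eqref{e-grad}. In the situation of the last assertion, the pair is $(x,y_v(x))$, which proves that assertion. In particular $\Phi_0v=v$, whence the second bound in~\eqref{e-bounds}.

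By strong concavity, $x\mapsto y$ is Lipschitz with an absolute constant. So $x\mapsto x_0-x$ has its sup-norm and its Lipschitz constant bounded by $C\|R\|_{C^2}$. The first bound follows, since $\nabla\Phi_Rv(x)=\nabla v(x_0)+(R_x+R_y)(x,y)$. Finally, $g+D(x,\cdot)$ is maximal at $y_v(x)$, and its value at $y$ is smaller by at least $|y-y_v(x)|^2/3$. This loss cannot exceed $2\|R\|_\infty$.
\end{proof}

The next lemma divides one of these operators by another.

\begin{lem}\label{l-div}
Assume that $\|R\|_{C^2}$ and $\|H\|_{C^2}$ are smaller than a constant depending only on $n$. Then there is a function $R'$, supported in $\supp R\cup\supp H$, such that $\Phi_Rv=\Phi_{R'}\Phi_Hv$ whenever $[v]\leq1/8$, and
\[
\|R'\|_\infty\leq\|R-H\|_\infty,\qquad\|R'\|_{C^k}\leq C(\|R\|_{C^k}+\|H\|_{C^k}).
\]
Here $C$ depends only on $n$, $k$ and an upper bound for the last two norms.
\end{lem}
\begin{proof}
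Let $R'(x,y')$ be the stationary value, with respect to $(x',y)$, of
\[
(x-x')\cdot(y-y')+R(x,y)-H(x',y).
\]
When $R=H$, the stationary point has $x'=x$ and the value is zero. So Lemma~\ref{l-stat} gives the support and both bounds. Applied with $k=2$, it also shows that $\|R'\|_{C^2}$ is small.

Given $v$ and $x$, take $(x_0,y)$ as in~\eqref{e-char}. Let $x'$ solve $x'+H_y(x',y)=x_0$, and let $y'=y+H_x(x',y)$. Then $(x',y)$ is the stationary point defining $R'(x,y')$, so that $x'=x+R'_{y'}(x,y')$. The pair associated by Lemma~\ref{l-char} with $(H,v,x')$ is $(x_0,y)$, so $y_{\Phi_Hv}(x')=y'$. Since $[\Phi_Hv]\leq1/4$, the pair associated with $(R',\Phi_Hv,x)$ is $(x',y')$. We conclude by applying~\eqref{e-value} twice and using the identity
\[
-\tfrac12|y-x'|^2+\tfrac12|y'-x'|^2-\tfrac12|y'-x|^2+(x-x')\cdot(y-y')=-\tfrac12|y-x|^2 .\qedhere
\]
\end{proof}

We now describe a family of kernels to which Lemma~\ref{l-quad} applies. Fix an integer $d\geq3$, and let $r=d^n$. For $0\leq j\leq r+1$ and $1\leq i\leq n$, let $t_{j,i}=(j/(r+1))^{d^{i-1}}$. Given bounded functions $V=(V_1,\dots,V_r)$ on $\R^n$, define $R_V$ by
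\begin{equation}\label{e-chain}
(D+R_V)(x,y)=\sup_{\xi_1,\dots,\xi_r\in\R^n}\Big\{\sum_{j=1}^rV_j(\xi_j)-\sum_{j=0}^r\sum_{i=1}^n\frac{(\xi_{j+1,i}-\xi_{j,i})^2}{2(t_{j+1,i}-t_{j,i})}\Big\},
\end{equation}
where $\xi_0=x$ and $\xi_{r+1}=y$. Put $\bar\xi_{j,i}(x,y)=x_i+t_{j,i}(y_i-x_i)$. The quadratic part of~\eqref{e-chain} is the sum of $D(x,y)$ and a negative definite form in $\xi-\bar\xi$. It follows that $R_0=0$. It also follows that, for $\eta>0$ and $\zeta\in\R^{2n}$,
\begin{equation}\label{e-scale}
\eta^2R_V\Big(\frac{\cdot-\zeta}{\eta}\Big)=R_{V'},\qquad\text{where }V'_j=\eta^2V_j\Big(\frac{\cdot-\bar\xi_j(\zeta)}{\eta}\Big).
\end{equation}

\begin{lem}\label{l-jet}
Let $P$ be a polynomial of degree less than $d$ on $\R^{2n}$, and let $|P|$ be the norm of its vector of coefficients. If $|P|$ is small enough, then there is a $V$ such that $R_V$ is $\Z^{2n}$-periodic, its Taylor polynomial of order $d-1$ at $0$ is $P$, and $\|V\|_{C^d}+\|R_V\|_{C^d}\leq C|P|$. The constants depend only on $n$ and $d$.
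\end{lem}
\begin{proof}
Let $N_0$ be a common denominator of the $t_{j,i}$. For each monomial of degree less than $d$ on $\R^n$, fix a smooth $N_0^{-1}\Z^n$-periodic function which agrees with it near $0$. We take the $V_j$ in the finite dimensional space spanned by these functions. An integer translation of $(x,y)$ translates each $\bar\xi_j$ by a period of $V_j$, so $R_V$ is $\Z^{2n}$-periodic.

By the implicit function theorem, the Taylor polynomial of $R_V$ depends smoothly on $V$ near $V=0$. Its differential at $0$ maps $V$ to the Taylor polynomial of $\sum_jV_j(\bar\xi_j)$. For a multi-index $\mu$ with $|\mu|<d$, we have
\[
\bar\xi_j^{\,\mu}=\sum_{\nu\leq\mu}\binom{\mu}{\nu}\Big(\frac j{r+1}\Big)^{\sum_i\nu_id^{i-1}}x^{\mu-\nu}(y-x)^\nu .
\]
The exponents $\sum_i\nu_id^{i-1}$ are distinct integers between $0$ and $r-1$. Inverting a Vandermonde matrix, we express each $x^{\mu-\nu}(y-x)^\nu$ as a linear combination of $\bar\xi_1^{\,\mu},\dots,\bar\xi_r^{\,\mu}$. Hence the differential is onto. The submersion theorem gives a solution $V$ of norm $O(|P|)$, and Lemma~\ref{l-stat} gives the bound on $R_V$.
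\end{proof}

\begin{lem}\label{l-sample}
Fix $d$, $\gamma>0$ and a cube $Z\subset\R^n$. There is a cube $Z'$ with the following property. For $0<h\leq1$ and $\|R\|_{C^2}\leq1/10$, some game of size $O(h^{-2n})$ maps the restriction of $v$ to $Z'\cap h\Z^n$ to that of $\Phi_Rv$ to $Z\cap h\Z^n$, up to an error $O(h^2)$, for all $v$ with $[v]\leq1/4$. The size can be lowered to $O(h^{-n-\gamma})$ if $R$ depends only on $y$, or if $R=R_V$ with $\|V\|_{C^2}$ small enough.
\end{lem}
\begin{proof}
The function $D\lres v$ is defined by a strongly convex minimization. The function $\Phi_Rv$ is then defined by a strongly concave maximization, in $y$ or, when $R=R_V$, in $(\xi_1,\dots,\xi_r,y)$. The objectives have uniformly Lipschitz gradients, and the optimizers remain uniformly bounded when the point of evaluation does. So restricting each variable to the points of $h\Z^n$ in a large enough cube changes the optimal values by $O(h^2)$. In the two special cases, the resulting map consists of a bounded number of additions of fixed vectors and of maps covered by Lemma~\ref{l-quad}.
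\end{proof}

\section{Construction of a small game}\label{s-upper}
Until Theorem~\ref{th-upper}, we assume that $2\leq k\leq4$ and $\Delta x^2\leq\eps\leq1$. We fix $0<\gamma\leq1$ and put
\[
\kappa=\lceil\Delta x^{-\gamma}\rceil .
\]
The constants in $O(\cdot)$ may depend on the data and on $\gamma$, and $\kappa$ is taken large in terms of them. The exponent in $\kappa^{O(1)}$, however, \emph{depends only on $n$ and $k$}.

Let $K_0=2n+4^n\binom{2n+3}{3}+1$, and let $q$ be a prime between $\kappa^{K_0}$ and $2\kappa^{K_0}$. If $k>2$, we choose a positive integer $N\leq\kappa^{O(1)}$ such that
\begin{equation}\label{e-N}
\delta N^{-(k-2)/k}\leq q^{-2}\kappa^{-4}.
\end{equation}
If $k=2$, we take $N=1$ and assume~\eqref{e-N} for the moment. The auxiliary positions will be attached to the grid
\[
\Omega=h\Z^n\cap[-L,L]^n,\qquad h^2=\frac{\eps}{N\kappa},
\]
where $L$ is a large enough constant. A game whose initial and terminal positions are indexed by $\Omega$ acts on a function through its restriction to $\Omega$. Our aim is the size
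\[
\mathcal S=\eps^{-n/2}+(\delta/\eps)^{2n/k}.
\]

\subsection{Rounding at one scale}
To an amplitude $a$ with $h^2<a\leq\delta/N$, we associate the two lengths
\[
\eta=\Big(\frac a{\kappa\delta}\Big)^{1/k}\leq(N\kappa)^{-1/k},\qquad\sigma=\frac\eta\kappa .
\]
By~\eqref{e-N},
\begin{equation}\label{e-small}
a/\sigma^2=\kappa^3\delta\eta^{k-2}\leq q^{-2}\kappa^{-1}.
\end{equation}
Given a function $H$ on $\R^{2n}$, we say that two points $\zeta,\zeta'\in\sigma\Z^{2n}$ have the same \emph{type} if $\zeta-\zeta'\in\eta\Z^{2n}$ and $H(\zeta+\cdot)=H(\zeta'+\cdot)$ near $0$.

\begin{lem}\label{l-round}
Let $\|R\|_{C^k}=O(\delta)$ and $\|R\|_\infty=O(a)$. Then there is a smooth function $H$, supported within distance $O(\eta)$ of $\supp R$, which has at most $q$ types and satisfies
\[
\|R-H\|_\infty=O(a/\kappa),\qquad\|H\|_{C^k}=O(\delta),\qquad\|\nabla^jH\|_\infty=O(a\eta^{-j})
\]
for each fixed integer $j\geq0$.
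\end{lem}
\begin{proof}
The function $\tilde R=(\kappa/a)R(\eta\,\cdot)$ has sup-norm $O(\kappa)$, and its seminorm of order $k$ is $O(1)$. By interpolation, its derivatives of order less than $k$ are $O(\kappa)$. For $\nu\in\Z^{2n}$, let $P_\nu$ consist of the terms of degree less than $k$ in the Taylor expansion of $\tilde R(\nu+\cdot)$ at $0$, with the coefficients rounded to the nearest integers. Take a smooth function $\chi$, compactly supported in $(-1,1)^{2n}$, whose integer translates add up to $1$. Set
\[
\tilde H=\sum_\nu(\chi P_\nu)(\cdot-\nu),\qquad H=(a/\kappa)\tilde H(\cdot/\eta).
\]
By Taylor's formula, $\tilde R(\nu+\cdot)-P_\nu$ is bounded in $C^k([-1,1]^{2n})$. Hence $\|\tilde R-\tilde H\|_{C^k}=O(1)$. Each derivative of $\tilde H$ is $O(\kappa)$. The three estimates follow by scaling.

A type is determined by one of $\kappa^{2n}$ residue classes and by at most $4^n$ polynomials $P_\nu$. Each of these has at most $\binom{2n+3}3$ integer coefficients, of size $O(\kappa)$. So there are $O(\kappa^{K_0-1})\leq q$ types.
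\end{proof}

\subsection{Reading a table along the characteristics}
Although $H$ has few types, their arrangement is arbitrary. The next two lemmas allow a game to find the type near $(x,y_v(x))$. The first is the classical decoding of a Reed-Muller code.

\begin{lem}\label{l-code}
For every integer $g\geq1$, there is a set $\cJ\subset\F_q^g$ with $\#\cJ\geq(q/g)^{g-1}$ and the following property. For each map $\varphi:\cJ\to\F_q$, there is a map $P:\F_q^g\to\F_q$ such that
\[
\sum_{j\in\F_q}P(\tau+jJ)=\varphi(J)\qquad\text{for all }\tau\in\F_q^g,\ J\in\cJ .
\]
\end{lem}
\begin{proof}
Let $\cJ=\{1\}\times\{0,\dots,\lfloor(q-1)/g\rfloor\}^{g-1}$. Interpolate $-\varphi$ by a polynomial in the last $g-1$ variables, of degree at most $(q-1)/g$ in each. Use the first variable to turn it into a homogeneous polynomial $P$ of degree $q-1$. Then $j\mapsto P(\tau+jJ)$ has degree at most $q-1$, and the coefficient of $j^{q-1}$ is $P(J)=-\varphi(J)$. Finally, $\sum_jj^i$ equals $0$ for $0\leq i<q-1$ and $-1$ for $i=q-1$.
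\end{proof}

\begin{lem}\label{l-read}
Let $[v]\leq1/8$. Let $V=V(x)$ and $W=W(y)$ have small enough $C^2$ norms. If $V$ is constant near $x_1=x+\nabla W(y_v(x))$, then
\[
\Phi_W\big(V+\Phi_{-W}v\big)(x)=v(x)+V(x_1).
\]
\end{lem}
\begin{proof}
Let $y=y_v(x)$ and $v_1=V+\Phi_{-W}v$, so that $[v_1]\leq1/4$. The pair associated by Lemma~\ref{l-char} with $(-W,v,x_1)$ is $(x,y)$. By~\eqref{e-grad}, $y_{v_1}(x_1)=y$. So the pair associated with $(W,v_1,x)$ is $(x_1,y)$. When~\eqref{e-value} is applied twice, the quadratic terms and the terms $\pm W(y)$ cancel.
\end{proof}

\begin{prop}\label{p-select}
Let $H$ be given by Lemma~\ref{l-round}, with support in a fixed compact set. There is a game of size at most $\kappa^{O(1)}\mathcal S$ whose operator satisfies $G(v)=\Phi_Hv+O(h^2)$ on $\Omega$, for all $v$ with $[v]\leq1/8$.
\end{prop}
\begin{proof}
Fix a cube $Z$ such that $\supp H\subset Z\times Z$. Outside $Z$ we have $\Phi_Hv=v$, and the game copies its input. We now treat the points $x\in Z$, for which $y_v(x)$ stays in a fixed bounded set. In this proof, distances between points are measured in the sup-norm.

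\smallskip\noindent\emph{Step 1: one candidate for each type.}
Choose $d=O(1)$ such that $\kappa^{-d}\leq h^2$. Label the types by distinct elements of $\F_q$. Let $\zeta$ be a point of type $\omega$. The function $\eta^{-2}H(\zeta+\eta\,\cdot)$ has $C^d$ norm $O(a/\eta^2)$, which is small by~\eqref{e-small}. Apply Lemma~\ref{l-jet} to its Taylor polynomial, and rescale by~\eqref{e-scale}. We get an $\eta\Z^{2n}$-periodic function $H_\omega$ of the form $R_V$, where $\|V\|_{C^2}=O(a/\eta^2)$. It has the same Taylor polynomial of order $d-1$ as $H$ at every point of type $\omega$. Within distance $3\sigma$ of these points, we therefore have
\[
|H-H_\omega|=O(a\kappa^{-d})=O(h^2).
\]
Choose $\bar a\geq a$, with $\bar a=O(a)$, which bounds $|H|$ and all the $|H_\omega|$. By~\eqref{e-bounds} and~\eqref{e-small}, the maximizers defining $\Phi_Hv(x)$ and $\Phi_{H_\omega}v(x)$ lie within $\sqrt{6\bar a}\leq\sigma$ of $y_v(x)$. Hence
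\begin{equation}\label{e-cand}
\Phi_{H_\omega}v(x)=\Phi_Hv(x)+O(h^2)
\end{equation}
whenever $(x,y_v(x))$ is within $2\sigma$ of a point of type $\omega$.

\smallskip\noindent\emph{Step 2: addresses.}
Let $\theta\leq1/2$ be a small positive constant depending only on $n$, and let $\rho=\sqrt{\bar a/\theta}$. Let $e$ be the largest integer such that
\[
\Lambda:=(2q)^e\rho\leq\theta\sigma .
\]
We have $e\geq1$ by~\eqref{e-small}, and $e=O(1)$ because $\rho>h$. Define the additive map $\enc:\Z^{ne}\to\rho\Z^n$ by
\[
\enc(\tau)_i=\rho\sum_{j=0}^{e-1}\tau_{i,j}(2q)^j .
\]
Each point of $\rho\Z^n$ can be written in exactly one way as $\Lambda I+\enc(\tau)$, with $I\in\Z^n$ and $\tau\in\{0,\dots,2q-1\}^{ne}$. The set of offsets
\[
\mathcal O=\tfrac\rho4\{0,1,2,3\}^n+\enc(\{0,q\}^{ne})
\]
has $O(1)$ elements. Every $x$ is within $\rho/8$ of a point
\begin{equation}\label{e-address}
o+\Lambda I+\enc(\tau),\qquad o\in\mathcal O,\quad I\in\Z^n,\quad\tau\in\{0,\dots,q-1\}^{ne}.
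\end{equation}
For each $x$ we fix such a triple $(o,I,\tau)$, independently of $v$. Let $\bar x_{o,I}$ be a point of $\sigma\Z^n$ nearest to $o+\Lambda I$. It lies within $\sigma$ of $x$.

Take $\cJ\subset\F_q^{ne}$ from Lemma~\ref{l-code}. Since $e$ is maximal and bounded, $\#\cJ$ is at least a constant times $(\sigma/\rho)^nq^{-n-1}$. There are $O(\sigma^{-n})$ points of $\sigma\Z^n$ within $\sigma$ of a possible value of $y_v(x)$. Split them first according to their class modulo $8\sigma\Z^n$, and then into \emph{groups} of at most $\#\cJ$ points. The number of groups is
\begin{equation}\label{e-groups}
O\big(1+q^{n+1}(\rho/\sigma^2)^n\big).
\end{equation}

\smallskip\noindent\emph{Step 3: decoding the type.}
Fix a group $\cY$ and an injection $\bar y\mapsto J_{\bar y}$ from $\cY$ to $\cJ$. For each $(o,I)$, Lemma~\ref{l-code} provides a map $P_{o,I}$ such that
\begin{equation}\label{e-decode}
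\sum_{j\in\F_q}P_{o,I}(\tau+jJ_{\bar y})=\text{type of }(\bar x_{o,I},\bar y)\qquad\text{for all }\tau\text{ and all }\bar y\in\cY .
\end{equation}
Using cutoff functions at the scales $\rho$ and $\sigma$, we build smooth functions as follows.
\begin{itemize}
\item For $o\in\mathcal O$ and $\mu\in\F_q$, the function $V_{o,\mu}(x)$ is constant within $\rho/4$ of each point $o+\Lambda I+\enc(\tau')$, where $\tau'\in\{0,\dots,2q-1\}^{ne}$. Its value there is $\bar a$ if $P_{o,I}(\tau'\bmod q)=\mu$, and $-\bar a$ otherwise.
\item For $j\in\F_q$, we have $W_j(y)=\enc(jJ_{\bar y})\cdot(y-\bar y)$ within $3\sigma$ of each $\bar y\in\cY$. Here $jJ_{\bar y}$ is represented in $\{0,\dots,q-1\}^{ne}$.
\item The function $W_*(y)$ equals $\bar a$ within $\sigma$ of $\cY$, and $-\bar a$ at distance more than $2\sigma$ from $\cY$.
\end{itemize}
Up to a factor depending only on $n$, their $C^2$ norms are at most $\bar a/\rho^2$, $\Lambda/\sigma$ and $\bar a/\sigma^2$ respectively. These three numbers are at most $\theta$, so Lemmas~\ref{l-char} and~\ref{l-read} apply.

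For a point $x$ with triple $(o,I,\tau)$, put
\[
s_{j,\mu}(x)=\Phi_{W_j}\big(V_{o,\mu}+\Phi_{-W_j}v\big)(x),\qquad
\Sigma_\omega(x)=\max_{\sum_j\mu_j=\omega}\ \min_{j\in\F_q}s_{j,\mu_j}(x).
\]
Suppose that $y_v(x)$ is within $2\sigma$ of some $\bar y\in\cY$. Then $x+\nabla W_j(y_v(x))$ is within $\rho/8$ of $o+\Lambda I+\enc(\tau+jJ_{\bar y})$, and all the digits of this sum are less than $2q$ by~\eqref{e-address}. By Lemma~\ref{l-read}, $s_{j,\mu}(x)$ equals $v(x)+\bar a$ if $\mu=P_{o,I}(\tau+jJ_{\bar y})$, and $v(x)-\bar a$ otherwise. So~\eqref{e-decode} gives
\begin{equation}\label{e-signal}
\Sigma_\omega(x)=\begin{cases}v(x)+\bar a&\text{if }(\bar x_{o,I},\bar y)\text{ has type }\omega,\\ v(x)-\bar a&\text{otherwise.}\end{cases}
\end{equation}

\smallskip\noindent\emph{Step 4: selection.}
We now indicate the group by a superscript, and claim that
\begin{equation}\label{e-select}
\max_{\cY,\omega}\ \min\Big\{\Phi_{H_\omega}v(x),\ \Phi_{W_*^{\cY}}v(x),\ \Sigma_\omega^{\cY}(x)\Big\}=\Phi_Hv(x)+O(h^2).
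\end{equation}
Recall that $\Phi_Hv$ and $\Phi_{H_\omega}v$ lie between $v-\bar a$ and $v+\bar a$. If $y_v(x)$ is at distance more than $2\sigma$ from $\cY$, the second entry of the minimum is $v(x)-\bar a$. Otherwise~\eqref{e-signal} applies. Then either the third entry is $v(x)-\bar a$, or the first entry satisfies~\eqref{e-cand}. In all cases, the minimum is at most $\Phi_Hv(x)+O(h^2)$.

Conversely, let $\bar y$ be a point of $\sigma\Z^n$ nearest to $y_v(x)$. Let $\cY$ be its group, and let $\omega$ be the type of $(\bar x_{o,I},\bar y)$. Then the last two entries equal $v(x)+\bar a$, and the first satisfies~\eqref{e-cand}. This proves~\eqref{e-select}.

\smallskip\noindent\emph{Step 5: size.}
For each group, \eqref{e-select} involves $O(q^2)$ operators of the two special kinds in Lemma~\ref{l-sample}, and at most two of them are applied in succession. For $L$ large enough, their results are thus obtained on $Z\cap h\Z^n$, up to $O(h^2)$, with $O(q^2h^{-n-\gamma})$ moves. At each grid point, all the $\Sigma_\omega(x)$ are obtained with $O(q^3)$ further moves, by a recursion on $j$ which keeps track of the partial sum of the $\mu_j$. Maxima and minima do not increase the errors.

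Since $a>h^2$ and $2\leq k\leq4$, we have
\[
\rho/\sigma^2=O\big(\kappa^3\delta^{2/k}a^{1/2-2/k}\big)=O\big(\kappa^3\delta^{2/k}h^{1-4/k}\big).
\]
Also $h^{-\gamma}\leq\kappa^{O(1)}$. By~\eqref{e-groups}, the total size is at most
\[
\kappa^{O(1)}\big(h^{-n}+(\delta/h^2)^{2n/k}\big)\leq\kappa^{O(1)}\mathcal S .\qedhere
\]
\end{proof}

\subsection{Assembling the scales}
We no longer assume~\eqref{e-N} when $k=2$.

\begin{prop}\label{p-core}
Let $R$ be supported in a fixed compact set, with $\|R\|_{C^k}\leq C_0\delta$. Let $\delta$ be small enough, depending only on $n$ and $C_0$. There is a game of size at most $\kappa^{O(1)}\mathcal S$ whose operator satisfies $G(v)=\Phi_Rv+O(\eps/\kappa)$ on $\Omega$, for all $v$ with $[v]\leq1/16$.
\end{prop}
\begin{proof}
If $k=2$ and~\eqref{e-N} fails, then $h^{-2n}\leq\kappa^{O(1)}(\delta/\eps)^n$, and the first game of Lemma~\ref{l-sample} suffices. So we may assume~\eqref{e-N}.

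For $0\leq i\leq N$, let $v_i=\Phi_{iR/N}v$. By~\eqref{e-bounds}, $[v_i]\leq1/10$. Fix $i<N$. Lemma~\ref{l-div} gives a function $R^0$, independent of $v$, such that
\[
v_{i+1}=\Phi_{R^0}v_i,\qquad\|R^0\|_{C^k}=O(\delta),\qquad\|R^0\|_\infty=O(\delta/N).
\]
Let $a_j=\delta/(N\kappa^j)$. Suppose that $\|R^j\|_{C^k}=O(\delta)$, $\|R^j\|_\infty=O(a_j)$ and $a_j>h^2$. Let $H^j$ be obtained from $R^j$ by Lemma~\ref{l-round}, with $a=a_j$. By interpolation and~\eqref{e-N}, the $C^2$ norms of $R^j$ and $H^j$ are $O(\delta N^{-(k-2)/k})=O(\kappa^{-4})$. So we may let $R^{j+1}$ be their quotient in the sense of Lemma~\ref{l-div}. It satisfies $\|R^{j+1}\|_{C^k}=O(\delta)$ and $\|R^{j+1}\|_\infty=O(a_{j+1})$.

We stop at the first index $j_*$ such that $a_{j_*}\leq h^2$. Since $j_*\leq2+2/\gamma$, the constants remain bounded and the supports remain in a fixed compact set. For the same reason, \eqref{e-bounds} shows that $[\Phi_{H^j}\cdots\Phi_{H^0}v_i]\leq1/8$ for all $j<j_*$. Therefore
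\[
v_{i+1}=\Phi_{R^{j_*}}\Phi_{H^{j_*-1}}\cdots\Phi_{H^0}v_i=\Phi_{H^{j_*-1}}\cdots\Phi_{H^0}v_i+O(h^2).
\]
We compose the games given by Proposition~\ref{p-select} for all $i$ and $j$. There are $O(N)$ of them, and the total error is $O(Nh^2)=O(\eps/\kappa)$.
\end{proof}

So far the game is accurate only on smooth inputs. In the proof of the main theorem, monotonicity removes this restriction.

\begin{thm}\label{th-upper}
Let $k\geq2$, and assume \textup{(A1)--(A3)}. There is a $\delta_0\in(0,1]$ depending only on the data, and for each $\gamma>0$ a constant $C$ depending only on the data and $\gamma$, with the following property. For $0<\delta\leq\delta_0$ and $\Delta x^2\leq\eps\leq1$, there is a game of size at most
\[
Cp^\gamma\Big(p+(\delta/\eps)^{2n/k}\Big)
\]
whose operator $\tilde\Psi$ satisfies $\|\tilde\Psi(\lambda)-\Psi(\lambda)\|_\infty\leq\eps$ for all $\lambda\in\R^p$.
\end{thm}
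\begin{proof}
Since $\eps^{-n/2}=O(p)$, the case $k>4$ follows from the case $k=4$. So let $k\leq4$. We may assume that $\kappa$ is large, since otherwise~\eqref{e-game} itself has bounded size. As $\gamma$ is arbitrary, it suffices to reach the size $\kappa^{O(1)}(p+\mathcal S)$. Lemma~\ref{l-quad} deals with the minimum in~\eqref{e-game}, so it remains to approximate $\lambda\mapsto B\lambda$.

Let $s$ be a large constant depending on the data. After a dilation of the space variables, we may assume that $c=2s+1$. The points of $\hat X$ then have norm at most $C_1\sqrt s$, with $C_1$ independent of $s$. Extend $b$ from $X\times\hat X$ to $\R^{2n}$ as $D_c+E$, using~\eqref{e-kernel}, and define $R$ by
\[
(D+R)(x',y')=\min_{x,y}\Big\{b(x,y)+\frac{|x-x'|^2+|y-y'|^2}{2s}\Big\}.
\]
Since $c>2s$, the expression in braces is strongly convex for small $\delta$. Legendre duality then gives the factorization
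\begin{equation}\label{e-sandwich}
b=D_s\,(D+R)\,D_s .
\end{equation}
When $E=0$, we have $R=0$, and the minimizer is an invertible linear function of $(x',y')$. By Lemma~\ref{l-stat}, $R$ is therefore supported in a fixed compact set and $\|R\|_{C^k}\leq C_0\delta$, where $C_0$ depends only on the data. Let $G$ be given by Proposition~\ref{p-core}, and set
\[
v_\lambda(z)=\max_{y\in\hat\cT}\big(D_{s+1}(z,y)+\lambda_y\big),\qquad
\tilde B(\lambda)_x=\max_{z\in\Omega}\big(D_s(x,z)+G(v_\lambda)_z\big).
\]
By Lemma~\ref{l-quad}, $\tilde B$ is the operator of a game of the required size. We fix $x\in\cT$ and compare $\tilde B(\lambda)_x$ with $\beta=(B\lambda)_x$.

Let $y\in\hat\cT$ attain the maximum defining $\beta$, and let $v_-=\lambda_y+D_{s+1}(\cdot,y)$. Then $v_-\leq v_\lambda$, and $[v_-]\leq1/16$ if $s$ is large. Since $D\lres v_-=\lambda_y+D_s(\cdot,y)$, the factorization~\eqref{e-sandwich} gives
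\[
\sup_{z\in\R^n}\big(D_s(x,z)+\Phi_Rv_-(z)\big)=\beta .
\]
This objective has a uniformly Lipschitz gradient. Its maximizers are uniformly bounded, because $|\Phi_Rv_--v_-|\leq\|R\|_\infty$. For $L$ large, restricting $z$ to $\Omega$ thus costs $O(h^2)$. Since $G(v_\lambda)\geq G(v_-)$, we obtain $\tilde B(\lambda)_x\geq\beta-O(\eps/\kappa)$.For the reverse inequality, extend $\lambda$ by $-\infty$ outside $\hat\cT$, and put
\[
\bar v=\beta-D_s(x,\cdot),\qquad g=(D+R)\lres\bar v,\qquad v_+=Dg .
\]
By~\eqref{e-sandwich}, $(D+R)D_s\lambda\leq\bar v$. Hence $D_s\lambda\leq g$ and $v_\lambda\leq v_+$. Two applications of Lemma~\ref{l-stat}, with $x$ included among the parameters, show that
\[
g-\beta-\frac{|\cdot-x|^2}{2(s+1)}\qquad\text{and}\qquad v_+-\beta-\frac{|\cdot-x|^2}{2s}
\]
have $C^2$ norms at most $C_2\delta$, where $C_2$ depends only on $s$ and the data. Choosing first $s$ large and then $\delta_0$ small, we ensure that $[v_+]\leq1/16$ and that $g-|\cdot|^2/2$ is concave. The latter property implies $D\lres v_+=g$, so that $\Phi_Rv_+=(D+R)g\leq\bar v$. It follows that
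\[
G(v_\lambda)\leq G(v_+)\leq\bar v+O(\eps/\kappa)\quad\text{on }\Omega,
\]
and $\tilde B(\lambda)_x\leq\beta+O(\eps/\kappa)$. For large $\kappa$, both errors are at most $\eps$.
\end{proof}

\begin{cor}\label{cor-error}
Assume \textup{(A1)--(A3)} with $k=2$. Let $\delta\leq\delta_0$ and $\gamma>0$. The game~\eqref{e-psi} can be replaced by one of size $O(p^{1+\gamma})$ in such a way that, for all finite initial coefficients and every multiple $T$ of $\delta$, the approximate value function at time $T$ changes by at most $T(\delta+\Delta x^2/\delta)$. In particular, an error estimate of order $\delta+\Delta x/\delta$ is preserved.
\end{cor}
\begin{proof}
Take $\eps=\max(\delta,\Delta x)^2$ in Theorem~\ref{th-upper}. Then $(\delta/\eps)^n\leq\Delta x^{-n}=O(p)$. By nonexpansiveness, the coefficients change by at most $T\eps/\delta$ in $T/\delta$ steps.
\end{proof}

\section{Lower bound}\label{s-lower}
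Theorem~\ref{th-upper} cannot be improved by more than a factor $p^{o(1)}$. This is so already for perturbations of the simplest linear quadratic problem, and even if the game only has to be accurate on linear inputs.

\begin{thm}\label{th-lower}
Let $k\geq2$, $U=\R^n$ and $f(x,u)=u$. There is a constant $C$, depending only on $X,\hat X,c,k$, with the following property. Let $\Delta x\leq1/C$, $0<\delta\leq1$ and $\Delta x^2\leq\eps\leq1$. Then there is a smooth Lagrangian
\[
\ell(x,u)=-\tfrac12|u|^2+\psi(x,u),\qquad\|\psi\|_{C^k}\leq\tfrac12,
\]
such that every game whose operator is within $\eps$ of~\eqref{e-game} at all the vectors $\lambda^g=(g\cdot y)_{y\in\hat\cT}$, $|g|\leq1$, has size at least
\[
\frac1C\Big(p+\frac{(\delta/\eps)^{2n/k}}{\log p}\Big).
\]
\end{thm}
\begin{proof}
Each of the $p$ initial positions has a move, so we only need to prove the second term of the bound. We first show that $\Psi$ determines $\psi$ at its critical points. Then we compare the number of Lagrangians with the number of games.

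Assume that $\|\nabla^2\psi\|_\infty\leq\min(1,1/c)$. Let $r_0\in(0,1]$ be a small constant, and let $|g|\leq r_0$ and $y'\in\hat\cT$ with $|y'|\leq r_0$. We have
\[
(B\lambda^g)_x=\max_{y\in\hat\cT,\ u}\Big\{g\cdot y-\frac{|x+\delta u-y|^2}{2c}+\delta\ell(x,u)\Big\}.
\]
For an upper bound, let $y$ range over $\R^n$. For a lower bound, take $u=g$ and a point $y\in\hat\cT$ within $O(\Delta x)$ of $x+(c+\delta)g$. This gives
\begin{align*}
\delta\psi(x,g)-O(\Delta x^2)&\leq(B\lambda^g)_x-g\cdot x-\frac{c+\delta}2|g|^2\\
&\leq\delta\max_u\big(\psi(x,u)-\tfrac12|u-g|^2\big).
\end{align*}
The point $x_0=y'-cg$ is within $O(\Delta x)$ of $\cT$, and
\[
\frac{|x-y'|^2}{2c}+g\cdot x+\frac c2|g|^2=g\cdot y'+\frac{|x-x_0|^2}{2c}.
\]
Suppose that $\nabla\psi(x_0,g)=0$. Then
\[
|\psi(x,u)-\psi(x_0,g)|\leq\frac{|x-x_0|^2}{2c}+\frac{|u-g|^2}2 .
\]
Taking the minimum over $x\in\cT$ in~\eqref{e-game}, and using $\delta\leq1$, we obtain
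\begin{equation}\label{e-probe}
\Psi(\lambda^g)_{y'}=g\cdot y'+\tfrac\delta2|g|^2+\delta\psi(y'-cg,g)+O(\Delta x^2),
\end{equation}
with a constant independent of $\psi$ and $\delta$.

Let $\chi$ be a smooth function supported in $(-\frac12,\frac12)^{2n}$ and equal to $1$ near $0$. Let $\rho\leq1$ be a multiple of $\Delta x$, and let $\mathcal I=\{g\in\rho\Z^n\mid|g|\leq r_0\}$. For $\beta\in\{0,1\}^{\mathcal I\times\mathcal I}$, put
\[
\psi_\beta(x,u)=\theta\rho^k\sum_{y',g\in\mathcal I}\beta_{y'g}\,\chi\Big(\frac{x+cu-y'}\rho,\frac{u-g}\rho\Big).
\]
The terms have disjoint supports. So, for a small enough constant $\theta\leq1$, all the $\psi_\beta$ satisfy the required bounds. Near $(y'-cg,g)$, the function $\psi_\beta$ is constant and equal to $\theta\rho^k\beta_{y'g}$.

Let $\rho_0=(C_1\eps/(\theta\delta))^{1/k}$, with a large constant $C_1$. Then $\rho_0\geq\Delta x$, and we choose $\rho$ between $\rho_0$ and $2\rho_0$. We may assume that $2\rho_0\leq1$, since otherwise $\delta/\eps$ is bounded and there is nothing to prove. By~\eqref{e-probe}, the operators $\Psi_\beta$ attached to two distinct vectors $\beta$ differ by more than $4\eps$ at some $\lambda^g$. There are $2^{\nu}$ such operators, where
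\[
\nu=(\#\mathcal I)^2\asymp(\delta/\eps)^{2n/k},\qquad\nu\leq p^2 .
\]

Suppose that each $\Psi_\beta$ is approximated as in the theorem by a game of size at most $S$, where $S\geq p$. Such a game has at most $2S$ positions. The graph, the owners, and the labels of the initial and terminal positions can thus be chosen in $(2S)^{O(S)}$ ways.

To control the weights, let $\pi(i)$ be the value of position $i$ when $\lambda=0$. Add $\pi(j)-\pi(i)$ to the weight of each move from $i$ to $j$. This subtracts $\pi(i)$ from the value of $i$, for all $\lambda$. Let $C_2$ be a bound for the $\|\lambda^g\|_\infty$. By nonexpansiveness, all the new values lie in $[-C_2,C_2]$ at these inputs. A move whose new weight lies outside $[-2C_2,2C_2]$ is therefore never optimal at these inputs, and we delete it. At the initial positions, the numbers $\pi(i)$ are within $\eps$ of the entries of $\Psi_\beta(0)$, so they are bounded as well.

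Round these numbers and the remaining weights to multiples of $\eps/(S+1)$. A play has at most $S$ moves, so the operator changes by at most $\eps$. Hence each $\Psi_\beta$ is within $2\eps$, at all the $\lambda^g$, of one of $(2S/\eps)^{O(S)}$ maps. None of these maps can serve two vectors $\beta$. So $\nu=O(S\log(2S/\eps))$. If $S\leq\nu$, the logarithm is $O(\log p)$. In every case, $\nu=O(S\log p)$.
\end{proof}

\begin{rem}
The size of a game measures its storage and the number of operations in one time step. We have not estimated the cost of building the game of Theorem~\ref{th-upper}, which is done once for all time steps and all terminal rewards. Its constants are large, and we do not claim a gain on grids of practical size. Theorem~\ref{th-lower} concerns fixed games, and does not bound the running time of algorithms which evaluate $\ell$ adaptively. Finally, our approximation of the max-plus linear map $B$ uses the second player, both in the backward steps and in~\eqref{e-select}. We do not know whether Max alone can achieve the same size.
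\end{rem}

\begin{thebibliography}{CGMW18}
\bibitem[AGL05]{AGL05} M.~Akian, S.~Gaubert, and A.~Lakhoua. The max-plus finite element method for optimal control problems: further approximation results. In \emph{Proc. CDC-ECC}, 2005. arXiv:math/0509250.
\bibitem[AGL08]{AGL08} M.~Akian, S.~Gaubert, and A.~Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. \emph{SIAM J. Control Optim.}, 47:817--848, 2008.
\bibitem[AGL23]{AGLiu} M.~Akian, S.~Gaubert, and S.~Liu. An adaptive multi-level max-plus method for deterministic optimal control problems. arXiv:2304.10342, 2023.
\bibitem[BF90]{BF} D.~Beaver and J.~Feigenbaum. Hiding instances in multioracle queries. In \emph{Proc. STACS}, 1990.
\bibitem[BN01]{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26:193--205, 2001.
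\bibitem[BS91]{BS} G.~Barles and P.~E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.}, 4:271--283, 1991.
\bibitem[CDY09]{CDY} E.~Cand\`es, L.~Demanet, and L.~Ying. A fast butterfly algorithm for the computation of Fourier integral operators. \emph{Multiscale Model. Simul.}, 7:1727--1750, 2009.
\bibitem[CGMW18]{CGMW} H.-C. Chang, P.~Gawrychowski, S.~Mozes, and O.~Weimann. Near-optimal distance emulator for planar graphs. arXiv:1807.01478, 2018.
\bibitem[CM24]{CM} J.~Cook and I.~Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. In \emph{Proc. STOC}, 2024.
\bibitem[FM00]{FM} W.~H. Fleming and W.~M. McEneaney. A max-plus-based algorithm for a Hamilton-Jacobi-Bellman equation of nonlinear filtering. \emph{SIAM J. Control Optim.}, 38:683--710, 2000.
\bibitem[GMQ11]{GMQ} S.~Gaubert, W.~McEneaney, and Z.~Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. In \emph{Proc. CDC-ECC}, 2011. arXiv:1109.5241.
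\bibitem[IKOS04]{IKOS} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai. Batch codes and their applications. In \emph{Proc. STOC}, 2004.
\bibitem[Irw89]{Irwin} J.~Irwin. A multi-kick factorization algorithm for nonlinear maps. Report SSC-228, 1989.
\bibitem[KT59]{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.
\bibitem[Luc97]{Lucet} Y.~Lucet. Faster than the fast Legendre transform, the linear-time Legendre transform. \emph{Numer. Algorithms}, 16:171--185, 1997.
\end{thebibliography}
\end{document}
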